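\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\spr}[2]{\left\langle #1;#2\right\rangle}

\title{Worst-Case Limits of Extremum Seeking Navigation Towards a Slightly Slower Target from Noisy Range Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
A mobile robot that senses an environmental field only at its own location has to discover the uphill direction by moving. If the field drifts, every trial motion is paid for by lost ground. A basic instance is escorting a maneuvering target when only the distance to it is measured, so that the field is minus this distance. The task is hardest when the robot is barely faster than the target, since then almost every heading is a losing one.

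A survey of extremum seeking can be found in \cite{Tan}. Range-only following of a Dubins-like target was justified in \cite{MTS}. For general planar dynamic fields, Matveev, Hoy, and Savkin \cite{MHS} proposed a memoryless law in which the heading angle equals $\mu[d(t)-\nu t-d_\ast]$, where $d$ is the measured field value. Let the robot have speed $\ov v$, and let the target have speed at most $v_0<\ov v$ and acceleration at most $a_0$. By Proposition~5.2 of \cite{MHS}, this law holds the robot in any prescribed neighborhood of the target if $0<\nu<\ov v-v_0$ and the gain $\mu$ is large enough. The measurements are exact there, whereas a large gain turns small sensor errors into large heading errors. It is thus natural to ask what accuracy survives an error of size $\sigma$, and how much can be gained by any other controller, however complex.

The closest sharp results concern richer sensors. Rote \cite{Rote} considered equally fast players and a sensor that reports the \emph{position} of the target with a bounded error; the distance then grows like $t^{1/3}$. Klein and Suri \cite{KS} treated relative position errors and the speed advantage that compensates for them. Uncertain bearings are studied in \cite{VI}. For range-only sensing, \cite{BBH} proves capture in a discrete-time game with exact ranges and a speed ratio below $1/2$, and examines larger ratios and sensor errors by simulation. We know of no published minimax rate for range-only pursuit under bounded sensor errors.

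This paper finds that rate for small speed margins in every dimension $n\ge2$. Put $\ve:=1-v_0/\ov v$ and $A:=\min\{1,a_0\sigma/\ov v^2\}$, and let $0<\ve\le\ve_nA^2$, where $\ve_n>0$ depends only on $n$. We show that the least ultimate distance that a deterministic causal controller can guarantee against worst-case errors equals
\begin{equation}\label{rate}
R_\sharp:=\sigma\,A^{\frac{n-1}{2}}\,\ve^{-\frac{n+1}{2}}
\end{equation}
up to factors depending only on $n$. The lower bound has a strong form: a robot that starts far enough away can be kept at a distance of this order \emph{at all times}, even if it is told where the target starts.

For these margins, this determines how far the law of \cite{MHS} can be improved. Its best tuning gives a distance of order $\sigma\ve^{-3/2}$, whatever $a_0$ is. So if $a_0\sigma\ge\ov v^2$, no amount of memory or computation gains more than a constant factor. Otherwise the possible gain is of order exactly $\ov v/\sqrt{a_0\sigma}$, and we give a controller that achieves it. We also obtain the range-only counterpart of Rote's theorem: for equal speeds and no acceleration bound, the distance grows like $t^{(n+1)/(n+3)}$, which is $t^{3/5}$ in the plane.

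Our controllers are built on the law of \cite{MHS}. Feeding the difference between the output and a ramp into a periodic function goes back to sliding mode optimization \cite{DO}, as does the barrier mechanism behind Lemma~\ref{lem.ratchet}; see \cite{Cyc} for a recent multivariable scheme. The lower bound borrows the conformality of the bicycle (tractrix) flow \cite{LT}, hiding by random relocation from search games \cite{Gal}, a path version of the local lemma \cite{EL}, and the workload formula for a queue. All facts that we need are proved below.

Section~\ref{sec.setup} states the problem and two control algorithms. Section~\ref{sec.lin} explains the exponent on the example of a linear field. The main results are stated in Section~\ref{sec.main}, illustrated in Section~\ref{sec.ex}, and proved in Section~\ref{sec.pf}.

\section{Problem Setup and the Control Algorithms}\label{sec.setup}
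We choose the time unit so that $\ov v=1$. The robot $r(t)$ and the target $z(t)$ travel in $\br^n$, $n\ge2$:
\begin{equation}\label{model}
\dot r=u,\quad r(0)=r_{\rm in},\quad \|u\|\le1;\qquad \|\dot z\|\le v_0=1-\ve,\quad \|\ddot z\|\le a_0 .
\end{equation}
Here $\ve\in(0,1)$ and $a_0\in(0,\infty]$; the value $a_0=\infty$ means that $z$ is merely $v_0$-Lipschitz. Relations involving derivatives are understood almost everywhere. The range, the bearing, and the field value are
$$
R:=\|z-r\|,\qquad N:=(z-r)/R,\qquad d:=-R .
$$
The robot receives a measurable \emph{reading} $\hat d(\cdot)$ with $|\hat d(t)-d(t)|\le\sigma$ for all $t$, where $\sigma>0$.

A \emph{controller} is any map from readings to $1$-Lipschitz paths issuing from $r_{\rm in}$ such that $r|_{[0,t]}$ depends only on $\hat d|_{[0,t]}$ for every $t$. It may depend on $n,\ve,a_0,\sigma$. A \emph{scenario} is a triple $(z,\hat d,r)$ that obeys the above bounds and in which $r$ is the response of the controller to $\hat d$. The \emph{tracking radius} of a controller is the supremum of $\limsup_{t\to\infty}R(t)$ over its scenarios. The infimum of the tracking radii of all controllers is denoted by $R_{\rm opt}$.

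Let $E(\theta)$, $\theta\in\br^{n-1}$, be the unit vector with spherical angles $\theta_i$:
$$
E(\theta):=(\cos\theta_1,\ \sin\theta_1\cos\theta_2,\ \ldots,\ \sin\theta_1\cdots\sin\theta_{n-2}\cos\theta_{n-1},\ \sin\theta_1\cdots\sin\theta_{n-1}).
$$
It is $2\pi$-periodic in every angle, and $\|E(\theta)-E(\theta')\|\le\sum_i|\theta_i-\theta_i'|$. Given $\delta\in(0,1/2]$, we put
\begin{equation}\label{angles}
\begin{gathered}
\theta_1:=\mu_1(\hat d-\nu_1t),\qquad \theta_i:=\mu_i(\hat d-\nu_2t)\quad(2\le i\le n-1),\\
\mu_i:=\frac8\sigma\Big(\frac\delta8\Big)^{n-i},\qquad \nu_1:=\nu_2-\frac\ve4,\qquad H:=\frac8{\mu_1}=\sigma\Big(\frac8\delta\Big)^{n-1}.
\end{gathered}
\end{equation}
Unless otherwise stated, $\nu_2:=\ve/2$.

\medskip\noindent
{\bf Algorithm I} is the memoryless law $u=E(\theta)$ with $\delta:=\sqrt\ve/(2n)$. For $n=2$, it is the law of \cite{MHS} with $\mu=\sqrt\ve/(4\sigma)$, $\nu=\ve/4$, $d_\ast=0$.

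\medskip
For a unit vector $e$, we use the chart $\chi_e(x):=x+\sqrt{1-\|x\|^2}\,e$, $x\in e^\perp$, of the unit sphere. It does not decrease distances, and its Lipschitz constant on the ball $\|x\|\le\varrho<1$ is $(1-\varrho^2)^{-1/2}$.

\medskip\noindent
{\bf Algorithm II} is defined for $A\le A_n:=1/(3200n)$, so that $A=a_0\sigma$. Its parameters are
$$
T:=\sigma/\sqrt A,\qquad \alpha:=28\sqrt{nA}\le1/2,\qquad \delta:=\sqrt\ve/(4n\alpha),\qquad G:=H+8nT .
$$
It repeats the following cycle.
\begin{enumerate}[1)]
\item \emph{Probing.} For each vector $f_i$ of the standard basis, the robot applies $u=f_i$ for time $T$ and then $u=-f_i$ for time $T$. From the readings $\hat d_0,\hat d_1,\hat d_2$ at the start, the turn, and the end, it computes $b_i:=-(\hat d_0-2\hat d_1+\hat d_2)/(2T)$. Then it sets $\hat N:=b/\|b\|$ (or $f_1$ if $b=0$).
\item \emph{Run.} The robot applies $u=\chi_{\hat N}[\alpha E(\theta)_\perp]$, where $\perp$ denotes projection onto $\hat N^\perp$. The run ends at the infimum of the times when the reading has risen by at least $G$ since the run began, or after time $24G/\ve$, whichever is earlier.
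\end{enumerate}

\section{A Sample Obstruction in a Linear Field}\label{sec.lin}
A distant target produces a nearly linear field $D(t,r)=\spr{N}{r-r_{\rm in}}-b(t)$, where $N$ is a constant unit vector, $b(0)=0$, and $|\dot b|\le1-\ve$. The exponent of $\ve$ in \eqref{rate} is already visible here.

\begin{lemma}\label{lem.lin}
There is $c>0$, depending only on $n$, with the following property. For any controller, there is a field of this form such that the response $r$ to the reading $\hat d\equiv0$ satisfies $|D[t,r(t)]|\le\sigma$ for $t\le t_0:=c\,\sigma\ve^{-(n+1)/2}$.
\end{lemma}
\begin{proof}
For each $N$, let $\dot b(t)$ be the point of $[-v_0,v_0]$ nearest to $\spr{u(t)}{N}$. Then for $t\le t_0$,
$$
|D[t,r(t)]|\le\ve\cdot\text{mes}\,\{s\le t_0:|\spr{u(s)}{N}|>1-\ve\}.
$$
For given $s$, the last inequality holds for a fraction at most $C\ve^{(n-1)/2}$ of the unit vectors $N$, where $C$ depends only on $n$. It remains to average over $N$ and take $c:=1/C$.
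\end{proof}

A target at range $R$ can change its bearing substantially in a time of order $R$. This suggests that the search cannot be completed if $R\ll t_0$. This reasoning is only heuristic. A target that moves sideways gives up range, and a robot that has once found the bearing might follow it by local corrections. The main task below is to show that the target can prevent this forever.

\section{Main Theoretical Results}\label{sec.main}
Throughout, $\ve_n,c_n,C_n$ are positive constants that depend only on $n$, and $R_\sharp$ is given by \eqref{rate}. The first theorem limits all controllers.

\begin{theorem}\label{th.low}
There exist $\ve_n,c_n$ such that the following holds whenever $\ve\le\ve_nA$. For any controller and any point $z_{\rm in}$ with $\|z_{\rm in}-r_{\rm in}\|\ge4c_nR_\sharp$, there is a scenario with $z(0)=z_{\rm in}$ and $C^\infty$-smooth $z(\cdot)$, $\hat d(\cdot)$ in which
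$$
R(t)\ge c_nR_\sharp\qquad\forall t\ge0 .
$$
\end{theorem}

The second theorem describes what the two algorithms achieve.

\begin{theorem}\label{th.up}
\begin{enumerate}[{\rm i)}]
\item For any $\ve\in(0,1)$ and $a_0\le\infty$, Algorithm~{\rm I} ensures that
$$
R(t)\le3(16n)^{n-1}\sigma\,\ve^{-(n+1)/2}\qquad\forall t\ge8R(0)/\ve .
$$
\item If $A\le A_n$ and $\ve\le A^2$, the tracking radius of Algorithm~{\rm II} does not exceed $C_nR_\sharp$.
\end{enumerate}
\end{theorem}

By using i) for $A>A_n$ and ii) otherwise, and adjusting the constants, we obtain the following.

\begin{cor}\label{cor.main}
If $\ve\le\ve_nA^2$, then $c_nR_\sharp\le R_{\rm opt}\le C_nR_\sharp$.
\end{cor}

\begin{remark}\rm
If the position of the target were measured with an error at most $\sigma$, heading for the measured position would give $\dot R\le v_0-\sqrt{1-\sigma^2/R^2}$ for $R>\sigma$. The tracking radius would then be at most $\sigma\ve^{-1/2}$ in any dimension. So the larger exponent in \eqref{rate} is the price of scalar sensing.
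\end{remark}

\begin{remark}\rm
The constants are not optimized, and our $c_n,\ve_n$ are very small. We make no claim of sharpness for $\ve>\ve_nA^2$, and none about average performance under random noise or randomized control.
\end{remark}

\section{Illustrative Examples}\label{sec.ex}
\subsection{The Planar Law of Matveev, Hoy, and Savkin}
Let $n=2$ and
\begin{equation}\label{mhs}
u=(\cos\theta,\sin\theta),\qquad\theta=\mu(\hat d-\nu t-d_\ast),\qquad\mu,\nu>0,\ d_\ast\in\br .
\end{equation}

\begin{proposition}\label{prop.mhs}
For any $\ve\in(0,1)$ and $a_0$, the infimum $R_{\rm law}$ of the tracking radii of \eqref{mhs} over $\mu,\nu,d_\ast$ satisfies
$$
\frac{1-\ve}{\pi}\,\sigma\ve^{-3/2}\le R_{\rm law}\le96\,\sigma\ve^{-3/2}.
$$
So for $\ve\le\ve_2A^2$, the ratio $R_{\rm law}/R_{\rm opt}$ equals $A^{-1/2}$ up to absolute constant factors.
\end{proposition}
\begin{proof}
The upper bound is i) of Theorem~\ref{th.up}. For the lower bound, we fix parameters with a finite tracking radius and examine three scenarios.

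The constant reading $-1/(\mu\nu)$ makes the robot trace a circle of radius $1/(\mu\nu)$. This reading is exact for a target resting at the center. So the tracking radius is at least $1/(\mu\nu)$.

Now let $\dot z\equiv(1-\ve,0)$ and $\hat d=d$. Since $R$ is bounded, $\theta(t)/t\to-\mu\nu$, and the time average of $1-\cos\theta$ tends to $\ve$. As $|\dot\theta|\le\mu(2+\nu)$,
$$
\mu(2+\nu)\int_0^t(1-\cos\theta)\,ds\ge|\theta(t)-\theta(0)|-2 .
$$
Hence $(2+\nu)\ve\ge\nu$, i.e., $\nu\le2\ve/(1-\ve)$.

For the same target, let $\hat d-d$ be a symmetric square wave with values $\pm\sigma'$, where $\sigma':=\min\{\sigma,\pi/(2\mu)\}$, and period $\tau$. The mean velocity of the robot over any period has norm at most $\cos\mu\sigma'+\mu(2+\nu)\tau$. Since $R$ is bounded for every $\tau>0$, we get $\cos\mu\sigma'\ge1-\ve$. So $\sigma'=\sigma$, and $\mu\sigma\le\frac\pi2\sqrt\ve$ because $\cos x\le1-4x^2/\pi^2$ on $[0,\pi/2]$.

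These three estimates give the lower bound. The last claim follows from Corollary~\ref{cor.main}.
\end{proof}

\subsection{An Equally Fast Target}
With no speed advantage, the robot falls behind, and the question is how fast.

\begin{proposition}\label{prop.eq}
Let $v_0=1$, $a_0=\infty$, and $\Psi(t):=\sigma^{2/(n+3)}t^{(n+1)/(n+3)}$. There are $c,C>0$, depending only on $n$, such that:
\begin{enumerate}[{\rm i)}]
\item some controller ensures $\limsup_{t\to\infty}R(t)/\Psi(t)\le C$ in all scenarios;
\item for any controller and any $z(0)\ne r_{\rm in}$, some scenario has $\liminf_{t\to\infty}R(t)/\Psi(t)\ge c$.
\end{enumerate}
\end{proposition}

\section{Proofs of Theorems~\ref{th.low}, \ref{th.up} and Proposition~\ref{prop.eq}}\label{sec.pf}
\subsection{Upper Bounds}
We write $\Delta f$ for the increment of $f$ over the time interval at hand. A function is said to be \emph{locked} on an interval if it stays within distance $\delta$ of $2\pi\mathbb Z$ there.

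\begin{lemma}\label{lem.ratchet}
Let $\psi$ be continuous on an interval, and let $\Delta\psi\ge-\delta$ on any subinterval where $\psi$ is locked. Then $\Delta\psi\ge-8$ on any subinterval.
\end{lemma}
\begin{proof}
Since $8>2\pi+2\delta$, a larger drop contains a complete downward passage through some band $[2\pi k-\delta,2\pi k+\delta]$. During this passage, $\psi$ is locked and $\Delta\psi=-2\delta$.
\end{proof}

The next lemma shows that the angles \eqref{angles} ensure ascent whenever the favorable value $Q$ of $E(\theta)$ moves slowly. Faster motion of $Q$ is allowed if it is accompanied by extra growth of $d$.

\begin{lemma}\label{lem.asc}
Let $\nu_2\in\br$ be arbitrary and $\varkappa\in[0,1]$. Suppose that a Lipschitz unit vector $Q(t)$ satisfies, on an interval $I$,
\begin{equation}\label{hyp}
\|E(\theta)-Q\|\le2n\delta\ \Rightarrow\ \dot d\ge\nu_2;\qquad \|\dot Q\|\le\ve/H+\varkappa\mu_1(\dot d-\nu_2).
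\end{equation}
Then $\Delta d\ge(\nu_2-3\ve/8)\Delta t-H$ on any subinterval of $I$.
\end{lemma}
\begin{proof}
Let $\varphi_1(t)$ be a continuous polar angle of $Q(t)$ if $n=2$, and $\varphi_1:=\arccos\spr{Q}{f_1}$ if $n\ge3$. Put $\psi_1:=\mu_1(d-\nu_1t)-\varphi_1$. For a subinterval, let $\Lambda$ be the length of the path of $Q$, and put $Y:=\mu_1(\Delta d-\nu_2\Delta t)$, $Z:=\ve\Delta t/H$. Then
\begin{equation}\label{YZ}
\Delta\psi_1=Y+2Z-\Delta\varphi_1,\qquad|\Delta\varphi_1|\le\Lambda\le Z+\varkappa Y .
\end{equation}

We first consider an interval $I'$ on which $\psi_1$ is locked and $\Lambda\le\delta$. At its left end $s$, we write $Q(s)=E[\varphi_1(s),\varphi_2,\ldots,\varphi_{n-1}]$, and we put $\psi_i:=\mu_i(d-\nu_2t)-\varphi_i$ for $i\ge2$. We claim that for $j=n-1,\ldots,1$,
\begin{equation}\label{ind}
\mu_j(\Delta d-\nu_2\Delta t)\ge-\delta\quad\text{on any subinterval of $I'$ where $\psi_1,\ldots,\psi_j$ are locked.}
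\end{equation}
Let $j=n-1$. Since $\mu_i\sigma\le\delta$, modulo $2\pi$ we have $|\theta_1-\varphi_1(s)|\le3\delta$ and $|\theta_i-\varphi_i|\le2\delta$ for $i\ge2$. Also $\|Q-Q(s)\|\le\delta$. So $\|E(\theta)-Q\|\le2n\delta$ and $\dot d\ge\nu_2$, which gives \eqref{ind}. If \eqref{ind} holds for some $j\ge2$, Lemma~\ref{lem.ratchet} gives $\Delta\psi_j\ge-8$ wherever $\psi_1,\ldots,\psi_{j-1}$ are locked. Multiplication by $\delta/8$ yields \eqref{ind} for $j-1$. Thus $Y\ge-\delta$ on $I'$.

Any interval where $\psi_1$ is locked splits into at most $1+\Lambda/\delta$ intervals like $I'$. So $Y\ge-\delta-\Lambda$ there. By \eqref{YZ}, $(1+\varkappa)Y\ge-\delta-Z$, whence $(1-\varkappa)Y\ge-\delta-Z$ and
$$
\Delta\psi_1\ge(1-\varkappa)Y+Z\ge-\delta .
$$
Now Lemma~\ref{lem.ratchet} and \eqref{YZ} give $-8\le\Delta\psi_1\le(1+\varkappa)Y+3Z$ on every subinterval of $I$. So $Y\ge-8-3Z$, which is the claim.
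\end{proof}

For $\|u\|=1$ and $R>0$, we will use the elementary relations
\begin{equation}\label{kin}
\dot d=\spr{u-\dot z}{N}\ge1-v_0-\tfrac12\|u-N\|^2,\qquad R\|\dot N\|\le\|u-\dot z\|.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{th.up}]
i) On any interval where $R\ge2H/\ve$, \eqref{kin} implies \eqref{hyp} with $Q=N$ and $\varkappa=0$. So $\Delta R\le H-\ve\Delta t/8$ there. If $R(t)>2H/\ve$, we apply this to the longest such interval ending at $t$. In all cases,
$$
R(t)\le\max\{R(0)-\ve t/8,\ 2H/\ve\}+H .
$$
It remains to note that $H=(16n)^{n-1}\sigma\ve^{-(n-1)/2}$.

ii) We note that $\ve\le\alpha^2$, $\delta\le1/2$, and $G\ge16\sigma$. Put $L:=1000G/\ve$. A cycle lasts at most $25G/\ve$, so $R$ varies by at most $L/20$ during it. Consider a cycle that starts with $R\ge2L$; then $R\ge L$ throughout it.

Let $N_\ast$ be the bearing at the end of probing. During probing, $z-r$ stays within $4nT$ of its final value, and so
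$$
0\le R-\spr{z-r}{N_\ast}\le(4nT)^2/L\le\sigma .
$$
The last inequality holds since $L\ge8000n\sigma/A^2$ and $A\le A_n$. The second difference of $z$ with step $T$ has norm at most $a_0T^2=\sigma$, whereas that of $-r$ is $2Tf_i$. Hence $2T|b_i-\spr{f_i}{N_\ast}|\le\sigma+2\sigma+4\sigma$. It follows that $\|\hat N-N_\ast\|\le2\|b-N_\ast\|\le7\sqrt{nA}=\alpha/4$.

During the run, as long as $\|N-\hat N\|\le\alpha/2$, we put $Q:=\chi_{\hat N}(N_\perp/\alpha)$. Then $N=\chi_{\hat N}(\alpha Q_\perp)$ and
\begin{equation}\label{fold}
\|u-N\|\le2\alpha\|E(\theta)-Q\|\le4\alpha,\qquad\|\dot Q\|\le2\|\dot N\|/\alpha .
\end{equation}
Furthermore,
$$
\|\dot z-N\|^2\le2-2\spr{\dot z}{N}=2\dot d+\|u-N\|^2\le2\dot d+16\alpha^2 .
$$
Since $x\le2\alpha+x^2/(8\alpha)$ for all $x$, we get $\|\dot z-N\|\le4\alpha+\dot d/(4\alpha)$. So by \eqref{kin},
\begin{equation}\label{Ndot}
\|\dot N\|\le L^{-1}\big[8\alpha+\dot d/(4\alpha)\big].
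\end{equation}
Counted from the start of the run, $\Delta t\le24G/\ve$ and $\Delta d\le G+2\sigma\le2G$. By \eqref{Ndot}, $N$ travels at most $193\alpha G/(\ve L)<\alpha/4$. Thus $\|N-\hat N\|<\alpha/2$ persists for the entire run.

The first condition in \eqref{hyp} follows from \eqref{kin} and \eqref{fold}, since $4n\alpha\delta=\sqrt\ve$. By \eqref{fold} and \eqref{Ndot},
$$
\|\dot Q\|\le\frac{17}L+\frac{\dot d-\nu_2}{2\alpha^2L}.
$$
As $L\ge1000H/\ve$, the second condition holds with $\varkappa:=1/(2\alpha^2L\mu_1)\le1$. By Lemma~\ref{lem.asc}, a run of the full length would give $\Delta d\ge3G-H\ge2G$. So however the run ends, it raises $d$ by at least $G-2\sigma$. Probing lowers $d$ by at most $4nT\le G/2$. Hence the cycle reduces $R$ by at least $G/4$.

It follows that $\limsup_{t\to\infty}R(t)\le3L$. Finally, $H$ is a multiple of $\sigma(A/\ve)^{(n-1)/2}$ by a factor depending only on $n$, and $T\le\sigma(A/\ve)^{(n-1)/2}$ since $\ve\le A^2$. So $3L\le C_nR_\sharp$.
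\end{proof}

\subsection{Lower Bound}
From now on,
$$
0<\beta\le10^{-6},\qquad\gamma:=15000\beta,\qquad w_0:=1-3\gamma>0.9,\qquad M_n:=400\cdot7680^{\,n-1}.
$$
We first construct an \emph{ideal target} $\zeta$ that doubles its distance from a given robot path and overruns the speed limit only slightly. Its path depends on the future motion of the robot. However, its range does not, and neither does an approximation $e$ of its bearing. This will permit us to generate the readings causally.

\begin{lemma}\label{lem.stage}
Let $0<\ve\le\beta^2/200$, let $r(\cdot)$ be $1$-Lipschitz on $[t_0,\infty)$, and let $\|\zeta_0-r(t_0)\|=2L>0$. There exist $t_\ast\in[t_0+L,t_0+4L/\ve]$, a Lipschitz path $\zeta$ on $[t_0,t_\ast]$ with $\zeta(t_0)=\zeta_0$, and a piecewise continuous unit vector $e(t)$ such that the following holds for $y:=\|\zeta-r\|$ and $p:=(\zeta-r)/y$:
\begin{enumerate}[{\rm i)}]
\item $y\ge L$, and $t_\ast$ is the first time when $y=4L$;
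\item $\|p-e\|\le\gamma$ and $\|\dot\zeta-p\|\le5\gamma$;
\item the \emph{excess} $\int(\|\dot\zeta\|-1+\ve)\,dt$ is nonpositive over $[t_0,t_\ast]$, and is at most $M_nL\beta^{1-n}\ve^{(n+1)/2}$ over any subinterval;
\item given $\zeta_0$, the values $y(t)$ and $e(t)$ are determined by $r|_{[t_0,t]}$, and $\zeta(\cdot)$ is determined by $r|_{[t_0,t_\ast]}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By shifting time and scaling time and space, we assume that $t_0=0$ and $L=1$.

{\bf 1) Epochs.} We define $y$ and $e$ before $\zeta$. They start from $y=2$, $e=[\zeta_0-r(0)]/2$ and describe a decoy that flees radially at a speed $w$:
\begin{equation}\label{decoy}
\dot y=w-\spr ue,\qquad\dot e=-\frac{u-\spr ue e}{y},\qquad
w:=\begin{cases}w_0,&t<1,\\ \max\{w_0,\spr ue+\ve\},&t\ge1.\end{cases}
\end{equation}
Time is divided into epochs $[t_k,t_{k+1}]$, at whose ends $e$ is reset as specified in step 3, while $y$ remains continuous. We have $1\le y<4$ on $[0,1]$ and $\dot y\ge\ve$ afterwards. So $y$ reaches $4$ at a time $t_\ast\in(1,4/\ve]$.

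Within epoch $k$, we put
$$
J(t):=\exp\int_{t_k}^t\frac{\spr ue}{y}\,ds=\frac{y(t_k)}{y(t)}\exp\int_{t_k}^t\frac wy\,ds .
$$
Epoch $0$ is $[0,1]$; there $1/2\le J\le3$. Epoch $k\ge1$ ends when $J=60$ or $t=t_\ast$. The epoch $K$ that ends at $t_\ast$ is called \emph{last}, and epochs $1,\ldots,K-1$ are called \emph{complete}. Since $\frac{0.9}4(t-t_k)-\ln4\le\ln J\le t-t_k$, we always have $1/4\le J\le60$. For the same reason, every epoch is shorter than $25$, and every complete epoch is longer than $4$.

{\bf 2) Distortion.} In epoch $k$, let $\Phi_t$ be the flow of $\dot q=-(u-\spr uq q)/y$ on the unit sphere, started at $t_k$. Put $\chi_k:=\chi_{e(t_k)}$ and $P_t:=\Phi_t\circ\chi_k$, so that $P_t(0)=e(t)$. We claim that for $\|x\|,\|x'\|\le120\beta$,
\begin{equation}\label{dist}
\tfrac12J\|x-x'\|\le\|P_t(x)-P_t(x')\|\le2J\|x-x'\|,\qquad\|P_t(x)-e(t)\|<\gamma .
\end{equation}
For two distinct trajectories $q,q'$ of the flow, differentiation of $\|q-q'\|^2=2-2\spr q{q'}$ gives
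$$
\frac d{dt}\ln\|q-q'\|=\frac{\spr u{q+q'}}{2y}.
$$
While $q$ and $q'$ are within $\gamma$ of $e$, this differs from $\frac d{dt}\ln J$ by at most $\gamma$. Since $25\gamma\le3/8$ and $\chi_k$ stretches distances by a factor in $[1,1.01]$, the two-sided bound holds for that long. With $x'=0$, it gives $\|P_t(x)-e\|\le14400\beta<\gamma$. So \eqref{dist} holds for the entire epoch by continuity.

{\bf 3) Hiding balls.} Let $B_0\subset e(0)^\perp$ be the closed ball of radius $120\beta$ centered at $0$. For $k\ge1$, we pick a unit vector $f\perp e(t_k)$ by a fixed rule. Let $B^\pm\subset e(t_k)^\perp$ be the closed balls of radius $\beta$ centered at $\pm25\beta f$. By \eqref{dist}, the sets $P_t(B^\pm)$ are at least $24\beta J$ apart. So at any time, $u(t)$ is at least $12\beta J$ away from one of them. In a complete epoch, we can therefore choose $B_k\in\{B^+,B^-\}$ so that
$$
S_k:=\big\{t\in[t_k,t_{k+1}]:\text{dist}\,[u(t);P_t(B_k)]\ge12\beta J(t)\big\}
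$$
has measure at least $2$. In the last epoch, we put $B_K:=B^+$ and $S_K:=\emptyset$.

At the end of epoch $k<K$, we reset $e$ to the image of the center of $B_k$ under the final map $P:=P_{t_{k+1}}$ of this epoch. This uses only the past of $r$. By \eqref{dist}, the boundary of $P(B_k)$ is at least $30\beta$ away from the new $e$. So $P(B_k)$ contains all points of the sphere that are closer to $e$ than $30\beta$. In particular, it contains $\chi_{k+1}(B_{k+1})$, whichever ball is chosen as $B_{k+1}$. Thus
\begin{equation}\label{F}
F_k:=P^{-1}\circ\chi_{k+1}:B_{k+1}\to B_k,\qquad\|F_k(x)-F_k(x')\|\ge\|x-x'\|/120 .
\end{equation}

{\bf 4) A family of paths.} We take $X_0:=0$ and arbitrary $X_k\in B_k$ for $1\le k\le K$. In epoch $k$, we put
$$
x(t):=[1-\lambda(t)]X_k+\lambda(t)F_k(X_{k+1})\in B_k,\qquad p:=P_t[x(t)],\qquad\zeta:=r+yp .
$$
Here $\lambda(t):=t$ in epoch $0$, and $\lambda(t):=\text{mes}\,(S_k\cap[t_k,t])/\text{mes}\,S_k$ in complete epochs. In the last epoch, $\lambda:=0$ and $x\equiv X_K$. The path $\zeta$ is continuous by \eqref{F}. None of $y,e,P_t,B_k,\lambda$ depends on the points $X_k$. Differentiation gives
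$$
\dot\zeta=Vp+W,\qquad V:=w+\spr u{p-e}\ge1-4\gamma,\qquad W\perp p,\quad\|W\|\le2yJ\|\dot x\| .
$$
In epoch $0$, $\|W\|\le2880\beta$. In the other epochs, $\|W\|\le8\beta J$ on $S_k$ and $W=0$ outside $S_k$. So always $\|W\|\le\gamma$. If $w=w_0$, then $V\le1-2\gamma$. Otherwise,
\begin{equation}\label{V}
V=\spr up+\ve\le1+\ve-\tfrac12\|u-p\|^2 .
\end{equation}
Together with \eqref{dist}, this proves ii) for every path of the family.

{\bf 5) Speed.} We distinguish three cases.
\begin{enumerate}[(a)]
\item If $w=w_0$, then $\|\dot\zeta\|\le1-\gamma\le1-51\ve$.
\item If $w>w_0$ and $t\in S_k$, then $0\le V\le1+\ve-72\beta^2J^2\le1$ by \eqref{V}. Hence
$$
\|\dot\zeta\|^2\le V+64\beta^2J^2\le1+\ve-\beta^2/2\le1-99\ve,
$$
and $\|\dot\zeta\|\le1-49\ve$.
\item In the remaining case, $\|\dot\zeta\|=V\le1+\ve$. Moreover, $\|\dot\zeta\|\le1-\ve$ unless $\|u-p\|<2\sqrt\ve$.
\end{enumerate}
So the excess is at most $-50\ve$ over epoch $0$, at most $-96\ve+50\ve<0$ over a complete epoch, and at most $50\ve$ over the last one. This proves the first part of iii).

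{\bf 6) Choice of the points.} For $k\ge1$, let $T_k$ be the measure of the set of times in epoch $k$ at which $\|u-p\|<2\sqrt\ve$. It is a function of $(X_k,X_{k+1})$, or of $X_K$ alone if $k=K$. It is lower semicontinuous by Fatou's lemma.

Let the $X_k$ be independent and uniformly distributed in the $B_k$, and fix $t$. By \eqref{dist}, the points $x\in B_k$ with $\|u(t)-P_t(x)\|<2\sqrt\ve$ form a set of diameter at most $32\sqrt\ve$. If $\lambda(t)\le1/2$, then for given $X_{k+1}$, the points $X_k$ that put $x(t)$ in this set form a set of diameter at most $64\sqrt\ve$. If $\lambda(t)>1/2$, then for given $X_k$, such points $X_{k+1}$ form a set of diameter at most $7680\sqrt\ve$, by \eqref{F}. In both cases,
$$
\Pr\{\|u(t)-p(t)\|<2\sqrt\ve\}\le\eta:=(7680\sqrt\ve/\beta)^{n-1}.
$$
So the mean of $T_k$ is at most $25\eta$, and $\Pr\{T_k>100\eta\}\le1/4$.

All these events can be avoided at once, however large $K$ is. Put $U_1:=B_1$, and let $U_{k+1}$ consist of the points $X_{k+1}\in B_{k+1}$ such that $T_k\le100\eta$ for some $X_k\in U_k$. These sets are compact. On $U_k\times(B_{k+1}\setminus U_{k+1})$ we have $T_k>100\eta$, and so
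$$
\Pr U_k\cdot(1-\Pr U_{k+1})\le1/4 .
$$
By induction, $\Pr U_k\ge1/2$ for all $k$. Hence some $X_K\in U_K$ has $T_K\le100\eta$. Going backwards, we find points with $T_k\le100\eta$ for all $k$. We fix one such choice as a function of $r|_{[0,t_\ast]}$, which gives iv).

By step 5, the excess over any part of an epoch is now at most $200\ve\eta$. Any subinterval of $[0,t_\ast]$ consists of at most two such parts and of whole epochs with nonpositive excess. So its excess is at most $400\ve\eta$, which completes the proof of iii).
\end{proof}

We call the motion from Lemma~\ref{lem.stage} a \emph{stage} with parameters $(L,\ve)$. A \emph{cruise} is a motion with $\dot\zeta=w_0p$; during it we put $e:=p$, so ii) of the lemma remains true. The next lemma converts a succession of such motions into a genuine scenario. The sensor error is spent on three things: a lag that removes the overspeed, smoothing that bounds the acceleration, and a delay that closes the loop.

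\begin{lemma}\label{lem.real}
Let $v_0\in[w_0,1]$, $0<h\le\sigma/(28\gamma)$, and $z_{\rm in}\ne r_{\rm in}$. Let $N_0$ be the unit vector from $r_{\rm in}$ to $z_{\rm in}$. Suppose that for every robot path, an ideal target starts from $z_{\rm in}+\frac12hw_0N_0$ and moves on $[0,\infty)$ by stages and cruises with a common $\beta$, the switching between them being determined by the past of $r$. Suppose also that always $y\ge L_0>0$, and that every stage satisfies
\begin{equation}\label{budget}
1-\ve\le v_0,\qquad M_nL\beta^{1-n}\ve^{(n+1)/2}\le\sigma/8 .
\end{equation}
Then for any controller, there are $C^\infty$-smooth $z$ and $\hat d$ such that, with $r$ the response to $\hat d$,
$$
z(0)=z_{\rm in},\quad\|\dot z\|\le v_0,\quad\|\ddot z\|\le\frac{60\gamma}h+\frac6{L_0},\quad|\hat d-d|\le\sigma,\quad R\ge y-h-\frac\sigma4 .
$$
\end{lemma}
\begin{proof}
We first construct $z$ and $\hat d$ for an arbitrary robot path.

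{\bf 1) Lag.} Let $\ell(t)$ be the length of $\zeta|_{[0,t]}$. Any time interval contains at most two partial stages. So $\ell(t)-\ell(s)\le v_0(t-s)+\sigma/4$ for $s\le t$, by \eqref{budget} and iii) of Lemma~\ref{lem.stage}. Hence
$$
\tilde\ell(t):=\min_{0\le s\le t}[\ell(s)+v_0(t-s)]\in[\ell(t)-\sigma/4,\ \ell(t)].
$$
Since $|\dot\ell-1|\le5\gamma$, all difference quotients of $\tilde\ell$ lie in $[1-5\gamma,v_0]$. So $\tau:=\ell^{-1}\circ\tilde\ell$ is bi-Lipschitz and $\dot\tau\le2$. The path $\tilde\zeta:=\zeta\circ\tau$ is $v_0$-Lipschitz, and $\|\tilde\zeta-\zeta\|\le\sigma/4$.

The velocity of $\tilde\zeta$ has the direction of $\dot\zeta(\tau)$ and differs from it in norm by at most $10\gamma$. So this velocity is within $15\gamma$ of $q:=p\circ\tau$. Also $\|\dot p\|\le3/L_0$, and so $\|\dot q\|\le6/L_0$. For $t<0$, we put $\zeta(t)=\tilde\zeta(t):=\zeta(0)+tw_0N_0$ and $p=q=e:=N_0$.

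{\bf 2) Smoothing.} Let $m$ be a smooth probability density supported in $[0,h]$, symmetric about $h/2$, with $\int|m'|\le4/h$. We put $z:=m*\tilde\zeta$. Then $z(0)=z_{\rm in}$, $\|\dot z\|\le v_0$, and $\|z-\zeta\|\le h+\sigma/4$. The acceleration bound follows from
$$
\ddot z=m'*\big(\tfrac{d}{dt}\tilde\zeta-q\big)+m*\dot q .
$$

{\bf 3) A causal estimate of the range.} We put
$$
g(t):=\int_0^hm(s)\int_{t-s}^te(t')\,dt'\,ds,\qquad\hat R:=\|ye-g\| .
$$
Then $\|g\|\le h$, and $\hat R(t)$ depends only on $r|_{[0,t]}$ by iv) of Lemma~\ref{lem.stage}. Since $\|\dot\zeta-e\|\le6\gamma$, the vector $z-r$ differs from $yp-g$ by at most $\sigma/4+6\gamma h$. Let $O$ be the rotation in the plane of $p$ and $e$ that takes $p$ to $e$. Then $\|yp-g\|=\|ye-Og\|$ and $\|Og-g\|\le\gamma h$. Hence
$$
|R-\hat R|\le\sigma/4+7\gamma h\le\sigma/2 .
$$

{\bf 4) Closing the loop.} We extend $R$ and $\hat R$ to $t<0$ by the constant $\|z_{\rm in}-r_{\rm in}\|$. We put $\hat d:=-m_1*\hat R$, where $m_1$ is a smooth probability density supported in $[\sigma/8,\sigma/4]$. Since $R$ is $2$-Lipschitz, $|\hat d-d|\le\sigma$.

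By construction, $r|_{[0,t]}$ determines $\hat d|_{[0,t+\sigma/8]}$. Through the controller, the latter determines $r|_{[0,t+\sigma/8]}$. Recursion over $t=0,\sigma/8,2\sigma/8,\ldots$ yields a path $r$ that is the response to its own reading $\hat d$. For this path, the above $z$ and $\hat d$ have all the required properties.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th.low}]
We take
$$
\beta:=10^{-6}\sqrt A,\qquad h:=\frac\sigma{\sqrt A},\qquad c_n:=\frac{10^{-6(n-1)}}{16M_n},\qquad L:=2c_nR_\sharp=2c_n\frac\sigma A\Big(\frac A\ve\Big)^{\frac{n+1}2}.
$$
Then \eqref{budget} holds, and $\gamma h=0.015\sigma<\sigma/28$. If $\ve\le\ve_nA$ with small enough $\ve_n$, then also $\ve\le\beta^2/200$ and $L\ge60\sigma/A$.

Initially $y>2L$. The ideal target cruises until $y=2L$, if this ever happens. Then it performs a stage with parameters $(L,\ve)$, cruises again until $y=2L$, and so on. Every stage lasts at least $L$, so the motion is defined for all $t$, and $y\ge L$. Lemma~\ref{lem.real} with $L_0=L$ gives a scenario in which
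$$
\|\ddot z\|\le0.9\frac A\sigma+0.1\frac A\sigma\le a_0,\qquad R\ge L-\frac{2\sigma}A\ge\frac L2=c_nR_\sharp .
$$
This completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop.eq}]
i) We treat $\ve\in(0,1]$ as a design parameter and use Algorithm~I with $\nu_2:=-\ve/2$. By \eqref{kin} with $v_0=1$, Lemma~\ref{lem.asc} applies with $Q=N$, $\varkappa=0$ wherever $R\ge2H/\ve$. Hence on any interval where this law is used,
$$
\Delta R\le\ve\Delta t+3H/\ve=\ve\Delta t+3(16n)^{n-1}\sigma\ve^{-(n+1)/2}.
$$
Let the robot rest until $t=\sigma$, and use $\ve:=2^{-2j/(n+3)}$ on $[2^j\sigma,2^{j+1}\sigma)$ for $j\ge0$. Within this interval, $R$ grows by at most $[1+3(16n)^{n-1}]\Psi(2^j\sigma)$. Summation of the geometric series gives i).

ii) We take $\beta:=10^{-6}$ and $h:=\sigma$. The ideal target performs stages one after another, with parameters
$$
L_j:=2^{j-1}y(0),\qquad\ve_j:=\min\Big\{\frac{\beta^2}{200},\ \Big(\frac{\sigma\beta^{n-1}}{8M_nL_j}\Big)^{\frac2{n+1}}\Big\},\qquad j=0,1,\ldots
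$$
Lemma~\ref{lem.real} gives a scenario with $R\ge L_j-2\sigma$ during stage $j$. This stage ends no later than $\sum_{i\le j}4L_i/\ve_i\le8L_j/\ve_j$. For large $j$, this bound equals $\sigma^{-2/(n+1)}L_j^{(n+3)/(n+1)}$ times a constant depending only on $n$. So $L_j\ge c\Psi(t)$ throughout the stage, which gives ii).
\end{proof}

\end{document}
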